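\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\e}{\varepsilon}
\newcommand{\vphi}{\varphi}
\newcommand{\ite}[2]{#1^{\circ #2}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\dist}{dist}

\title{Predictive Feedback Chaos Control Can Alternate Between\\
Success and Failure as the Gain Tends to Zero}
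\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lowering the gain of predictive feedback control slows down convergence,
and one expects reliability in return. Here we show that the probability
of reaching a stabilized fixed point need not even have a limit as the
(constant) gain tends to zero. For every $\e>0$ we construct a complex
polynomial of high degree, and an ergodic measure with full support on its
Julia set, for which this probability is below $\e$ for some arbitrarily
small gains and above $1-\e$ for others. Failure is caused by spurious
attracting cycles. The limit also fails to exist for the measure of maximal
entropy. If the stabilizing matrix is a quarter turn of the complex plane,
the same swing occurs for real polynomials arbitrarily close to the logistic
map, with their absolutely continuous invariant measures; in that case the
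stabilized points are not real. The proof rests on parabolic implosion and
uses no numerical computation.
\end{abstract}

\section{Introduction}

An unstable periodic orbit of a chaotic map can often be made attracting by
feeding back the difference between a predicted state and the present one.
This is predictive feedback control (PFC) \cite{Vieira,Polyak}. It requires
no knowledge of the position of the orbit, and it belongs to the family of
stabilizing transformations of Schmelcher and Diakonos \cite{SD}. These
depend on an orthogonal matrix and on a gain $\mu$. Their main attraction is
that the basins of the stabilized orbits appear to be large \cite{CD}.

Bick, Timme, and Kolodziejski \cite{BTK} showed how to adapt the gain for
optimal speed once a trajectory is close to a stabilized point; see
\cite{BKT} for further work on local speed. To pass from local to global
statements, they introduced the probability $\vphi(\mu)$ that a point of the
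chaotic set, drawn from an ergodic measure, lies in the basin of a stabilized
point. They measured the reliability of the method by
$\tilde\vphi=\liminf_{\mu\to0}\vphi(\mu)$. For the two fixed points of the
logistic map they found that $\vphi$ is constant for small gains, with
values $1$ and $\frac23$.

It is natural to ask how much of this extends to other polynomials. The
controlled map is an Euler step for a polynomial vector field, and such
fields have no limit cycles. One might thus hope that the lower limit is a
limit, or at least that a gain which works can safely be replaced by a
smaller one. Earlier negative results do not decide this. Spurious periodic
solutions of numerical schemes are well known \cite{Humphries}, but their
existence does not tell us whether they attract a given set of initial
conditions. McMullen's theorem \cite{McMullen} provides bad polynomials for
each root-finding iteration, whereas here the polynomial is fixed before the
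gain is chosen.

Here we show that both hopes fail. For every $\e>0$ we construct a polynomial
of high degree and an ergodic measure on its Julia set with
\[
\liminf_{\mu\to0}\vphi(\mu)<\e,\qquad \limsup_{\mu\to0}\vphi(\mu)>1-\e .
\]
Both the good and the bad values of $1/\mu$ have positive lower density. The
vector fields in our examples have centers. This is exceptional among complex
polynomials, but it persists under real perturbations if the polynomial is
real and the stabilizing matrix is a quarter turn.

The mechanism is the parabolic implosion of Douady and Lavaurs
\cite{Lavaurs,Douady,Shishikura}, which was related to polynomial vector
fields in \cite{Oudkerk,DES,BuffTan}. It is known that attracting cycles of
Lavaurs maps control the perturbed dynamics; a striking use of this is
\cite{ABDPR}. Two further difficulties arise in our setting. First, varying a
real gain moves only the real part of the Lavaurs phase. We set the imaginary
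part through the geometry of the separatrices. Second, the cycles have to
capture almost all of a fixed, possibly singular, measure. We achieve this by
making trajectories cross a long row of separatrices.

The paper proceeds as follows. In Section~2 we fix the notation and record
the lower bound for $\tilde\vphi$ that does hold in general. Section~3 treats
a model for passages near infinity. In Section~4 we realize this model by PFC
and prove the main theorem. We apply it to Julia sets and to perturbations of
the logistic map in Section~5, and close with a discussion.

\section{Preliminaries}

Let $f$ be a complex polynomial of degree $d=q+1\geq3$. We identify $\R^2$
with $\C$ and use two of the matrices of \cite{SD}, the identity $C=1$ and
the quarter turn $C=i$. For period one, the controlled map is
\[
g_\mu(z)=z+\mu X(z),\qquad X=C(f-\id),\qquad \mu>0 .
\]
Throughout, $t=1/\mu$. For a probability measure $m$ on $\C$, let
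$\vphi(\mu)$ be the measure of the union of the basins of the attracting
fixed points of $g_\mu$. We call an attracting cycle of $g_\mu$
\emph{spurious} if it is not a fixed point, and write $\psi(\mu)$ for the
measure of the union of the basins of spurious cycles. Thus
$\vphi+\psi\leq1$.

A simple zero $a$ of $X$ is a sink, a center, or a source of $\dot z=X(z)$ if
$\re X'(a)$ is negative, zero, or positive, respectively. Near infinity, the
function $\xi(z)=\int_\infty^z du/X(u)$ is single valued. We need the
following facts from \cite{DES}, see also \cite[Section~2]{BD}.

\begin{prop}\label{prop:DES}
\begin{enumerate}
\item[(i)] Near infinity, $\{\im\xi=0\}$ consists of $2q$ arcs of
trajectories, the \emph{separatrices}. They alternately come from infinity
and go to infinity, in finite time. At its other end, a separatrix either
tends to a zero of $X$ or is \emph{homoclinic}, i.e., reaches infinity again.
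A zero is the limit of a separatrix if and only if it is not a center.
\item[(ii)] Remove the closures of the separatrices from $\C$. A remaining
component that contains a center consists of this center and closed orbits,
and is bounded by homoclinic separatrices. It is called a \emph{center zone}.
In the other components, all trajectories tend to a sink or a multiple zero.
\item[(iii)] If the orbits around a center $a$ run counterclockwise with
period $T$, then $X'(a)=2\pi i/T$, and a solution of $\gamma'=X(\gamma)$ maps
$\{\im\tau>0\}/T\Z$ conformally onto the zone without $a$. The bounding
separatrices correspond to consecutive real intervals of total length $T$.
\end{enumerate}
\end{prop}

We call $y(z)=|\im\tau|$ the \emph{depth} of $z=\gamma(\tau)$ in its zone,
where for clockwise orbits $\tau$ lies in the lower half-plane.

\begin{prop}\label{prop:lower}
If $B$ is the set of points that flow to a sink, then $\tilde\vphi\geq m(B)$.
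\end{prop}

\begin{proof}
Around a sink $a$ there is a disk on which $|g_\mu(z)-a|\leq(1-c\mu)|z-a|$
for some $c>0$ and all small $\mu$. Euler's method converges on bounded time
intervals, so the orbit of any $z\in B$ enters such a disk for all small
$\mu$. Now apply Fatou's lemma.
\end{proof}

In particular, $\vphi(\mu)\to1$ if all zeros are sinks or sources and $m$
gives no mass to sources and separatrices. We will see that on center zones
the situation is entirely different.

\section{A Model for Passages Near Infinity}

Under $g_\mu$, a point in a center zone spirals outward until it passes so
close to infinity that the Euler step is no longer small. For high degree,
such a passage will be described by the map
\[
E(\lambda)=\lambda+e^\lambda .
\]

\subsection{Fatou coordinates}

The substitution $v=-e^\lambda$ turns $E$ into $\hat E(v)=ve^{-v}$. The
singular values of $\hat E$ are its parabolic fixed point $0$ and the
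critical value $\hat E(1)$, whose orbit tends to $0$. Let $\cA$ be the set of
$\lambda$ for which $v$ lies in the parabolic basin. For $\lambda\in\cA$ we
have
\[
\re\ite{E}{k}(\lambda)\to-\infty,\qquad
\im\ite{E}{k}(\lambda)\to\pi\nu(\lambda),
\]
where the \emph{jump} $\nu(\lambda)$ is an odd integer and is locally
constant. The lines $\im\lambda\in2\pi\Z$ are invariant, so they do not meet
$\cA$.

Eremenko and Lyubich \cite{EL} proved that an entire function with finitely
many singular values has neither wandering nor Baker domains. They also
proved (Theorem~8 there) that its Julia set is $\C$ or has area zero,
provided that the function is bounded in some sector and each singular orbit
is finite or tends to an attracting or parabolic cycle. Hence the Fatou set
of $\hat E$ is the parabolic basin, and $\cA$ has full measure. Julia sets of
self-maps of $\C\setminus\{0\}$ lift under the exponential to the Julia sets
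of their nonlinear lifts \cite{Bergweiler}, so $\C\setminus\cA$ is the Julia
set of $E$.

Put $\Theta(\lambda)=-e^{-\lambda}+\lambda/2$. Then
$\Theta(E(\lambda))=\Theta(\lambda)+1+O(e^{2\lambda})$ as
$\re\lambda\to-\infty$. The standard theory of parabolic points
\cite{Milnor,Shishikura} gives the attracting Fatou coordinate
\[
\Phi^+(\lambda)=\lim_{k\to\infty}\bigl(\Theta(\ite{E}{k}(\lambda))-k\bigr)
-\frac{i\pi}{2}\nu(\lambda),\qquad\lambda\in\cA .
\]
It depends only on $v$ and maps an attracting petal conformally onto a right
half-plane. For $|\im\lambda|\leq3\pi/4$ and $\re\lambda$ sufficiently
negative, there is a repelling Fatou coordinate
\begin{equation}\label{eq:rep}
\Phi^-(\lambda)=\Theta(\lambda)+O(e^\lambda).
\end{equation}
Its inverse extends to an entire function $L$ with $L(w+1)=E(L(w))$. This
function is real on $\R$, and $\im L(w)\to0$ as $\re w\to-\infty$ along any
horizontal line.

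The set $\cD=L^{-1}(\cA)$ is open, has full measure, and does not meet $\R$.
On $\cD$ we define the horn map $h=\Phi^+\circ L$, and we call $\nu(L(w))$
the jump of $w$. We have $h(w+1)=h(w)+1$ and $h(\bar w)=\overline{h(w)}$.
Points with large imaginary part lie in $\cD$ and have jump $1$, and
\begin{equation}\label{eq:end}
h(w)=w-i\pi/2+o(1)\qquad(\im w\to+\infty).
\end{equation}
Let $c_0=\Phi^+(i\pi)\in\R$. The next lemma is the usual covering property of
horn maps, cf.~\cite{Epstein}.

\begin{lem}\label{lem:lift}
Let $B\subset\C\setminus(c_0+\Z)$ be a simply connected domain with
$h(w_0)\in B$. Then $h$ has an inverse branch $\beta:B\to\cD$ with
$\beta(h(w_0))=w_0$.
\end{lem}

\begin{proof}
By exhaustion we may assume that $B$ is bounded. For a large integer $J$, let
$b_0(y)$, $y\in B$, be the point of the attracting petal of $\hat E$ with
Fatou coordinate $y+J$. Then $b_0(h(w_0))=-e^{L(w_0+J)}$, and $b_0(B)$ avoids
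the singular orbits. So $b_0$ can be pulled back along the points
$-e^{L(w_0+J-k)}$ to maps $b_k$ on $B$ with $\hat E\circ b_{k+1}=b_k$. These
omit $(-\infty,0]$ and tend to $0$ at $h(w_0)$. By the theorems of Montel and
Hurwitz they tend to $0$ locally uniformly. Hence they eventually take values
in the repelling petal, and $\beta=\Phi^-(\log(-b_k))+k-J$ is locally
independent of large $k$. This is the desired branch.
\end{proof}

\subsection{Traps and conveyors}

For a \emph{phase} $\sigma\in\C$, define the antiholomorphic maps
\[
F_\sigma(w)=\overline{h(w)}+\sigma,\qquad
\cL_\sigma(\lambda)=L\bigl(\overline{\Phi^+(\lambda)}+\sigma\bigr).
\]
They satisfy $\cL_\sigma\circ L=L\circ F_\sigma$. We regard $F_\sigma$ as a
partially defined map of the cylinder $\C/\Z$, with critical value
$c_0+\sigma$. By \eqref{eq:end} and symmetry,
\begin{equation}\label{eq:drift}
\ite{F_\sigma}{2}(w)=w+2\re\sigma\mp i\pi+o(1)\qquad(\im w\to\pm\infty).
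\end{equation}

\begin{lem}\label{lem:full}
If the basin $\cB$ of an attracting cycle of $F_\sigma$ contains
$c_0+\sigma$, then $\cB$ has full measure.
\end{lem}

\begin{proof}
We use the classical density point argument. Almost every orbit is defined
for all times. Let $w\notin\cB$ have such an orbit. By \eqref{eq:drift}, this
orbit has a limit point $w_\infty$ in the cylinder, and $w_\infty\notin\cB$.
The closure of the orbit of $c_0+\sigma$ is a countable compact subset of
$\cB$. Lifting to the plane, choose a simply connected domain $B$ that avoids
this closure and contains $w_\infty$, a real point $x$, and a closed disk in
$\cB$.

By Lemma~\ref{lem:lift} we can pull $B$ back along the orbit of $w$. For
infinitely many $k$, which we take of equal parity, this gives injective
holomorphic or antiholomorphic maps $\beta_k$ on $B$ with
$\ite{F_\sigma}{k}\circ\beta_k=\id$ modulo $\Z$ and $\beta_k(w_k)=w$, where
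$w_k\to w_\infty$. They omit $\R$, so they form a normal family.

Suppose that a subsequence has a nonconstant limit $\beta$. Then a fixed
neighborhood of $\beta(x)$ lies in $\beta_k(B)$ for arbitrarily large $k$, so
all iterates of $F_\sigma$ are defined on it. But it contains points
$\beta_k(x)$, whose orbits reach $\R$ and end there. This is a contradiction,
so $\beta_k\to w$. By Koebe's distortion theorem, $\cB$ contains arbitrarily
small disks whose radii are comparable to their distances from $w$. Thus $w$
is not a density point of the complement of $\cB$, and the claim follows from
Lebesgue's theorem.
\end{proof}

\begin{lem}\label{lem:cycles}
Let $w_*\notin\cD$ and let $\nu_1,\nu_2$ be odd integers. There are phases
$\sigma$, with $x=c_0+\sigma$ arbitrarily close to $w_*$, such that $x$ is a
superattracting fixed point of $\ite{F_\sigma}{2}$ on the cylinder, and $x$
and $F_\sigma(x)$ have jumps $\nu_1$ and $\nu_2$.
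\end{lem}

\begin{proof}
The point $L(w_*)$ lies in the Julia set of $E$. By Montel's theorem, the
functions $L(w+k)$, $k\geq0$, together take every value, with at most one
exception, in each neighborhood of $w_*$. In particular one of them takes the
critical point $i\pi\nu_2$ of $E$, or a preimage of it, as a value. This
gives a critical point $c$ of $h$ with jump $\nu_2$ and $h(c)\in c_0+\Z$.

Put $\eta=\overline{c-w_*}+c_0$. Since $c\in\cD$ and $w_*\notin\cD$, we have
$\eta\notin c_0+\Z$. Let $0<2\rho<\dist(\eta,c_0+\Z)$. Infinitely many
$\lambda\in\cA$ have jump $\nu_1$ and satisfy $\Phi^+(\lambda)\in\eta+\Z$.
Hence there are points $w$ with jump $\nu_1$, arbitrarily close to $w_*$,
such that $h(w)=\eta+k$ for some $k\in\Z$. Let $\beta$ be the inverse branch
of $h$ through $w$ on the disk of radius $2\rho$ around $\eta+k$. It omits
$w_*$. If $w$ is close enough to $w_*$, Koebe's theorems show that
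\[
x\mapsto\beta\bigl(\overline{c-x}+c_0+k\bigr)
\]
maps the disk $|x-w_*|\leq\rho$ into itself. Let $x$ be a fixed point and
$\sigma=x-c_0$. Then $F_\sigma(x)=c$ and $F_\sigma(c)=x$ modulo $\Z$.
\end{proof}

The gain will give us access to the real part of $\sigma$ only. The following
statement is therefore the key to the construction.

\begin{prop}\label{prop:phases}
There are phases $\sigma_-,\sigma_+$ with
$\im\sigma_-=\im\sigma_+\in(-\frac\pi2,\frac\pi2)$ such that each map
$F_{\sigma_\pm}$ has an attracting cycle whose basin $\cB_\pm$ has full
measure. Along the cycle of $F_{\sigma_-}$, the \emph{trap}, the jumps
alternate between $3$ and $-3$. Along the cycle of $F_{\sigma_+}$, the
\emph{conveyor}, all jumps equal~$1$.
\end{prop}

\begin{proof}
Lemma~\ref{lem:cycles} with real $w_*$ gives a phase $\sigma_0$ with
$|\im\sigma_0|<\pi/2$ and jumps $3,-3$. For all nearby phases the cycle
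persists, keeps its jumps, and attracts the critical value.

Consider the horizontal line through $x=c_0+\sigma_0$. On it $\im L$ tends to
$0$ at the left end, whereas $\im L(x+k)\to3\pi$. So the line contains a point
at which $\im L=2\pi$, and this point is not in $\cD$. Apply
Lemma~\ref{lem:cycles} there with jumps $1,1$. We obtain $\sigma_+$ with
$\im\sigma_+$ arbitrarily close to $\im\sigma_0$. Put
$\sigma_-=\re\sigma_0+i\im\sigma_+$ and use Lemma~\ref{lem:full}.
\end{proof}

\section{Realizing the Model by Predictive Feedback}

In this section $X=iP$, where $P$ is a real polynomial of degree $d=q+1$ with
leading coefficient $A$.

\subsection{Ladders of separatrices}

Complex conjugation reverses the flow of $X$, so the simple real zeros of $P$
are centers. The separatrices have the asymptotic directions $\pm\alpha_j$,
where
\[
\alpha_j=\bigl(j+\tfrac12\bigr)\frac{\pi}{q},\qquad j=0,\dots,q-1 .
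\]
We call $j$ their \emph{level}. On each level, one separatrix comes from
infinity and its mirror image goes to infinity. The level is an \emph{exit}
if the former tends to a sink. It is a \emph{rung} if the two meet on $\R$
and form a homoclinic trajectory. A rung is a simple arc, and we can close it
by a large circular arc. The residue theorem then shows that its travel time
is
\begin{equation}\label{eq:T}
T_j=2\pi\Bigl|\sum_{a\text{ to the right of the rung}}\frac1{P'(a)}\Bigr|,
\end{equation}
where $a$ runs over zeros of $P$. By the theorem of turning tangents,
$\arg X$ changes along the rung by $\pi-2\alpha_j$ if it runs downward, and
by the negative of this if it runs upward.

\begin{defn}
Let $n,n_+,n_-\geq1$ and $j_0=2n_+-1$. A real polynomial $P$ of degree
$n+2n_++2n_-$ with simple zeros is a \emph{ladder} of type $(n,n_+,n_-)$ if
\begin{enumerate}
\item[(i)] the levels $j_0,\dots,j_0+n$ are rungs, the region $Z_j$ between
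the rungs $j$ and $j+1$ is a center zone for $j_0\leq j<j_0+n$, and there are
no other centers;
\item[(ii)] every other level is an exit or a rung, according to whether its
distance from $\{j_0,\dots,j_0+n\}$ is odd or even.
\end{enumerate}
A ladder is \emph{generic} if the times $T_j$ of all rungs are linearly
independent over $\Q$ and $X'(a)\notin\R$ at every zero $a$.
\end{defn}

These properties are preserved by real nonzero multiples and by increasing
real affine changes of $z$.

\begin{lem}\label{lem:ladder}
Let $P_0$ have only real zeros, namely, from left to right, $n_-$ double,
$n$ simple, and $n_+$ double ones. Then there are ladders of type
$(n,n_+,n_-)$ arbitrarily close to $P_0$. The ladders of a given type form an
open set of real polynomials, and almost all of them are generic.
\end{lem}

\begin{proof}
For $P_0$, the function $\xi$ extends to the upper half-plane. Follow one of
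the $q$ separatrices in this half-plane, starting at infinity. Along it, $\xi$
is real and strictly monotone, so it cannot return to infinity within the
half-plane. Hence it crosses $\R$ or tends to a double zero.

On $\R$ we have $(\im\xi)'=-1/P_0$ and $\xi(\pm\infty)=0$. So $\im\xi$
vanishes at most once between consecutive zeros of $P_0$, and nowhere in the
two unbounded intervals. Near a double zero $b$,
\[
\im\xi(b+\rho e^{i\theta})=c\rho^{-1}\cos\theta+c'\log\rho
+(\text{a smooth function}),\qquad c\neq0,
\]
and this vanishes only once on each small upper half-circle. Thus each
bounded gap and each double zero receives at most one separatrix. There are
exactly $q$ of these targets. So each receives one, and since separatrices
are disjoint, the levels increase from right to left.

Now split each double zero into a pair $b\pm i\delta$ with small $\delta$.
The rungs persist because they cross $\R$ transversally. The numbers
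$X'(b\pm i\delta)/\delta$ tend to nonzero real limits of opposite sign, so
each pair consists of a sink and a source. By Proposition~\ref{prop:DES} the
sink attracts a separatrix. The neighboring rungs leave only one possibility,
namely the level that belonged to $b$. Between two consecutive rungs among
$j_0,\dots,j_0+n$ there is a real zero and no separatrix, so this region is a
center zone. We have obtained a ladder, and all the conditions involved are
open.

By \eqref{eq:T}, a rational relation between the $T_j$ has the form
$\sum_a c_a/P'(a)=0$ with rational $c_a$ that are not all equal. As a
rational function of the zeros, the left side has a pole where two zeros with
different coefficients collide. So it does not vanish identically, and the
relation holds only on a null set. Likewise, $\re P'(a)$ does not vanish
identically, as one sees by moving a real zero.
\end{proof}

\subsection{Close to a separatrix}

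From now on, constants in $O(\cdot)$ are absolute, those in $O_P(\cdot)$ may
depend on $P$, and $o(1)$ refers to $\mu\to0$ with everything else fixed.

Let $r=(q|A|\mu)^{-1/q}$. If the separatrix of level $j$ that goes to
infinity does so in the upper half-plane, define the chart
\[
\chi_j(\lambda)=r\exp(i\alpha_j+\lambda/q).
\]
Otherwise let $\chi_j(\lambda)$ be the complex conjugate of this. Conjugation
replaces $P$ by $-P$ and exchanges the two cases. In the first case, for
$z=\chi_j(\lambda)$ with bounded $\lambda$, we have
$\mu X(z)/z=e^\lambda/q+o(1)$ and
\begin{equation}\label{eq:chart}
t\xi(z)=-e^{-\lambda}+o(1),\qquad
\log X(z)=\log(|A|r^d)+i\alpha_j+\tfrac dq\lambda+o(1).
\end{equation}
In both cases $g_\mu$ acts in the chart as
\begin{equation}\label{eq:toE}
\lambda\mapsto\lambda+q\log(1+e^\lambda/q)+o(1).
\end{equation}
On any compact set this is as close to $E$ as we wish if first $q$ is large
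and then $\mu$ is small.

Away from these charts we use a modified equation in the sense of backward
error analysis \cite{HLW}. Let $\gamma$ be a nonconstant solution of
$\gamma'=X(\gamma)$ on a simply connected domain $U$ of complex time. Define
\[
\Psi(\tau)=t\tau+\frac12\log X(\gamma(\tau))-\frac{S(\tau)}{12t},
\qquad S'=(X'^2+XX'')\circ\gamma .
\]
Let $\Lambda(z)=\sum_a|X(z)/(z-a)|$, summed over the zeros of $X$. Note that
$|S'|\leq2\Lambda(\gamma)^2$.

\begin{lem}\label{lem:step}
Suppose that $\eta=\mu\Lambda(\gamma(\tau))\leq\frac1{10}$ and that $U$
contains the disk of radius $2\mu$ around $\tau$. Then
$g_\mu(\gamma(\tau))=\gamma(\tau')$, where
\[
|t(\tau'-\tau)-1|\leq2\eta,\qquad \Psi(\tau')-\Psi(\tau)=1+O(\eta^3).
\]
\end{lem}

\begin{proof}
Let $z=\gamma(\tau)$ and
\[
Y(u)=\frac{X(z+u\mu X(z))}{X(z)}
=\prod_a\Bigl(1+\frac{u\mu X(z)}{z-a}\Bigr)=1+b_1u+b_2u^2+\cdots,
\]
so that $|b_k|\leq\eta^k/k!$. The segment $z+u\mu X(z)$, $0\leq u\leq1$, is
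the image under $\gamma$ of the path $\tau+\mu\int_0^u du'/Y(u')$, since both
solve the same differential equation. This gives $\tau'$ and the first
estimate. The increment of $\Psi$ is
\begin{align*}
\int_0^1\Bigl(1+\frac{Y'}2-\frac{Y'^2+YY''}{12}\Bigr)\frac{du}{Y}
&=\Bigl(1-\frac{b_1}2+\frac{b_1^2-b_2}3\Bigr)
+\Bigl(\frac{b_1+b_2}2-\frac{b_1^2}4\Bigr)\\
&\quad-\frac{b_1^2+2b_2}{12}+O(\eta^3)=1+O(\eta^3).\qedhere
\end{align*}
\end{proof}

A \emph{corner} is a time $\tau_*$ at which $\gamma$ reaches infinity. Near a
corner, $\gamma(\tau)$ is a branch of $\xi^{-1}(\tau-\tau_*)$. Since
$\Lambda|\xi|\to d/q<2$ at infinity, we have
\begin{equation}\label{eq:Lambda}
\Lambda(\gamma(\tau))\leq\frac{2}{|\tau-\tau_*|}
\end{equation}
in a neighborhood of the corner that depends on $P$.

\begin{lem}\label{lem:transit}
Let $K\subset\cA$ be compact and $M,\delta>0$. There is $q_0$ such that the
following holds for every ladder with $q\geq q_0$ and all $\mu$ that are
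small enough for this ladder. Let $\lambda\in K$, and let $j$ and
$j'=j+\nu(\lambda)$ be levels.
\begin{enumerate}
\item[(i)] If $j'$ is an exit, the orbit of $\chi_j(\lambda)$ tends to a sink.
\item[(ii)] If $j'$ is a rung and $k$ is an integer with $|k-tT_{j'}|\leq M$,
then $\ite{g_\mu}{k}(\chi_j(\lambda))=\chi_{j'}(\lambda')$, where
\[
|\lambda'-\cL_\sigma(\lambda)|<\delta,\qquad
\sigma=k-tT_{j'}+i\Bigl(\frac\pi2-\alpha_{j'}\Bigr).
\]
\end{enumerate}
\end{lem}

\begin{proof}
We may assume that $\nu$ is constant on $K$ and that $\chi_j$ is holomorphic.
We choose a large number $R$, then $q$, and then $\mu$.

By \eqref{eq:toE} there is a number of steps $J=J(K,R)$ after which the orbit
is at $\chi_j(\lambda_1)$, where $\re(-e^{-\lambda_1})\geq R+1$,
$\im\lambda_1$ is close to $\pi\nu$, and
\begin{equation}\label{eq:start}
\Theta(\lambda_1)-i\pi\nu/2=\Phi^+(\lambda)+J+O(1/R).
\end{equation}
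This point is next to the separatrix $\gamma$ of level $j'$ that comes from
infinity, say at time $0$. For a rung put $T=T_{j'}$. For an exit let $T$ be
a time at which $\gamma$ is inside the disk from the proof of
Proposition~\ref{prop:lower}. For small $\rho=\rho(P)$, the solution extends
to $U=\{0<\re\tau<T,\ |\im\tau|<\rho\}$. On $U$, the function
$\arg X(\gamma)$ is $O_P(1)$, and so is $\Lambda(\gamma)$ away from the
corners.

Follow the orbit by Lemma~\ref{lem:step} until $\re t\tau\geq tT-R$ for the
first time. Each step increases $\re t\tau$ by at least $\frac12$, so
\eqref{eq:Lambda} gives $\sum\eta^2=O(1/R)+o(1)$. As $S/t$ changes by
$O(\eta^2)$ per step, the increment of $t\tau+\frac12\log X$ equals the
number of steps up to $O(1/R)+o(1)$. In particular, $\im t\tau$ stays bounded
as $\mu\to0$, and the orbit does remain in $U$. This proves (i).

For a rung, the orbit has now reached a point $\chi_{j'}(\lambda_2)$ in the
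lower half-plane, with $|\im\lambda_2|\leq\pi/2+o(1)$, after $k_1$ steps in
total. By \eqref{eq:chart}, its mirror image, and the turning angle
$\pi-2\alpha_{j'}$ of the rung,
\[
tT-e^{-\bar\lambda_2}+e^{-\lambda_1}
+\frac{d}{2q}\bigl(\bar\lambda_2-\lambda_1+i\pi\nu\bigr)
+i\Bigl(\frac\pi2-\alpha_{j'}\Bigr)=k_1-J+O(1/R)+o(1).
\]
The imaginary part of this equation, together with
$\re e^{-\lambda_2}=R+O(1)$, bounds $\lambda_2$ in terms of $K$ and $R$
alone. For large $q$ we may therefore replace $d/2q$ by $\frac12$. Using
\eqref{eq:start} and \eqref{eq:rep}, we obtain $\lambda_2=L(w_2)$ with
\[
w_2=\overline{\Phi^+(\lambda)}+k_1-tT
+i\Bigl(\frac\pi2-\alpha_{j'}\Bigr)+O(1/R).
\]
For large $R$ we have $\re w_2=-R+O(\log R)$, so $0\leq k-k_1\leq2R$. By
\eqref{eq:toE}, the remaining steps lead arbitrarily close to
$L(w_2+k-k_1)=L(\overline{\Phi^+(\lambda)}+\sigma+O(1/R))$. The argument of
$L$ lies in a compact set that does not depend on $R$, and (ii) follows.
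\end{proof}

\subsection{From local to global}

A point of a center zone needs of the order of $\mu^{-2}$ steps to reach the
rungs. We have to know where it arrives. Let
$\Sigma_R=\{R\leq\im w<R+\pi\}/\Z$.

\begin{lem}\label{lem:entry}
There is an absolute constant $c$ with the following property. Let $R\geq c$,
let $P$ be a ladder with $q\geq R^2$, and let $z\in Z_j$ not be the center.
Then there is a function $W(t)\in\Sigma_R$ such that:
\begin{enumerate}
\item[(i)] For all large $t$, the orbit of $z$ contains a point
$\chi_j(L(w))$ with $|\re w|\leq R$ and $\dist(w-W(t),\Z)\leq c/R$.
\item[(ii)] If $y(z)/\pi$ and the times $T_l$ of all rungs are linearly
independent over $\Q$, then $\bigl(W(t),(tT_l\bmod1)_l\bigr)$ is
equidistributed in the product of $\Sigma_R$ and a torus as $t\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume that rung $j$ runs upward, so that the orbits in $Z_j$ run
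counterclockwise with period $T=T_j+T_{j+1}$. Take $\gamma$ from
Proposition~\ref{prop:DES}(iii), with rung $j$ ending at time $0$, and write
$z=\gamma(\tau_0)$. The corners are $sT-T_j$ and $sT$ for $s\in\Z$; we say
that these two belong to turn $s$. For small $\rho$, the solution extends to
the domain $U$ obtained from $\{\im\tau>-\rho\}$ by cutting vertically
downward from each corner.

Let $a$ be the center. Over one period, $\log X$ increases by $2\pi i$, and
$S$ increases by $2\pi iX'(a)=-4\pi^2/T$. Hence
\begin{equation}\label{eq:period}
\Psi(\tau+T)=\Psi(\tau)+\Omega,\qquad \Omega=tT+i\pi+\frac{\pi^2}{3tT}.
\end{equation}
Integrating \eqref{eq:Lambda} gives $|S(\tau)|\leq8/|\tau-\tau_*|+O_P(1)$
near the corners $\tau_*$ of turn $0$. If $t\tau$ lies in a compact subset of
the upper half-plane and $\gamma(\tau)=\chi_j(\lambda)$, then
\eqref{eq:chart} yields
\begin{equation}\label{eq:corner}
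\Psi(\tau)=\Theta(\lambda)+\frac{\lambda}{2q}+\frac{d}{2q}\log t+c_1
+O\Bigl(\frac1{|t\tau|}\Bigr)+o(1)
\end{equation}
with a constant $c_1$ that is independent of $t$. Put
\[
W_s(t)=t\tau_0+\tfrac12\log X(z)-s\Omega-\frac{d}{2q}\log t-c_1 ,
\]
and let $W=W_{s_*}$, where $s_*=s_*(t)$ is the integer with
$R\leq\im W_{s_*}<R+\pi$. Note that $s_*\sim ty(z)/\pi$.

Let $\tau_k$ be the lifted orbit from Lemma~\ref{lem:step}, and let
$e_k=\Psi(\tau_k)-\Psi(\tau_0)-k$. We follow it until $\re\tau_k\geq s_*T$
for the first time. We claim that up to this time $|e_k|\leq1$, that
$\im\tau_k\geq-\rho/2$, and that
\begin{equation}\label{eq:height}
\im t\tau_k\geq R/2+\pi(s_*-s)
\end{equation}
whenever $\tau_k$ is within $2\rho$ of a corner of turn $s$.

Suppose that this holds before step $k$. Then Lemma~\ref{lem:step} applies to
all these steps. By \eqref{eq:Lambda} and \eqref{eq:height}, turn $s$
contributes $O\bigl((R/2+\pi(s_*-s))^{-2}\bigr)+O_P(t^{-2})$ to
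$\sum\eta^3$. Summing over the turns gives
\begin{equation}\label{eq:err}
e_k=O(1/R)+o(1),
\end{equation}
so $|e_k|\leq1$. Next, $\arg X$ varies by $O(1)$ near a corner, and its total
change along a rung is less than $\pi$. Moreover, $\im S$ is periodic. Taking
imaginary parts in the definition of $e_k$, we find for large $t$ that
\[
\im t\tau_k=\im W_s+O(1)\geq R+\pi(s_*-s)-O(1)
\]
near the corners of turn $s$. Elsewhere the same holds with $O_P(1)$ in place
of $O(1)$. For large $R$ and $t$ this proves the claim by induction.

At the last step, $\tau=\tau_k-s_*T$ satisfies $t\tau=iR+O(1)$. Thus
$\gamma(\tau)=\chi_j(\lambda)$ with $\lambda=-\log R+i\pi/2+O(1/R)$. By
\eqref{eq:period}, \eqref{eq:corner}, \eqref{eq:err}, and $q\geq R^2$, we
have $\Theta(\lambda)=W+k+O(1/R)$. Now (i) follows from \eqref{eq:rep} with
$w=\Phi^-(\lambda)$.

For (ii) we apply Weyl's criterion to the phases
$k'\re W+k''\im W/\pi+\sum_lk_lT_lt$ with integer coefficients, not all zero.
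If $k'=0$, the phase is, modulo $1$, an affine function of $t$ with slope
$k''y(z)/\pi+\sum_lk_lT_l\neq0$. Suppose that $k'\neq0$. The function $s_*$
is constant on consecutive intervals of length $\pi/y(z)$. On each of them
the derivative of the phase differs from $-k's_*T$ by a bounded amount, and
its second derivative is bounded. Integration by parts shows that the
integral of the character over such an interval tends to zero. In both cases
the mean value of the character vanishes.
\end{proof}

For a generic ladder, let $\cE$ be the union of the zeros, the separatrices,
and the closed orbits whose depth lies in $\pi\sum_l\Q\,T_l$. This is a
countable union of trajectories. It does not change if $P$ is multiplied by a
positive constant. We can now collect the results of this section in one
statement.

\begin{thm}\label{thm:main}
For every $\e>0$ there is an integer $N\geq2$ such that for every $n>2N$
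there are $n_+,n_-$ with the following property. For each generic ladder of
type $(n,n_+,n_-)$ there are sets $I_+,I_-\subset(0,\infty)$ of positive
density such that for all $z\in Z_j\setminus\cE$:
\begin{enumerate}
\item[(i)] The values $t\in I_+$ for which the $g_{1/t}$-orbit of $z$ tends
to a sink have relative lower density at least $1-\e$ in $I_+$.
\item[(ii)] If $Z_j$ is an \emph{inner} zone, i.e., $j_0+N\leq j<j_0+n-N$,
then the values $t\in I_-$ for which this orbit tends to a spurious cycle
have relative lower density at least $1-\e$ in $I_-$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $\sigma_\pm$ and $\cB_\pm$ from Proposition~\ref{prop:phases}.

\emph{Step 1 (Good arrival points).} By \eqref{eq:drift}, the upper end of
the cylinder is a repelling fixed point of the holomorphic map
$\ite{F_{\sigma_\pm}}{2}$. By Koenigs' theorem there is a coordinate of the
form $w+o(1)$, as $\im w\to+\infty$, in which this map is the translation by
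$2\re\sigma_\pm-i\pi$. The basin $\cB_\pm$ defines an open set of full
measure in the quotient torus. Hence the proportion of points in $\Sigma_R$
whose closed $c/R$-neighborhood lies in $\cB_\pm$ tends to $1$ as
$R\to\infty$. Fix $R$ and finite unions of closed squares
$G_\pm\subset\Sigma_R$ that consist of such points and have relative area at
least $1-\e$. The sets
\[
K_\pm=\{w\in\C:\ |\re w|\leq R,\ \dist(w\bmod\Z,\,G_\pm)\leq c/R\}
\]
are compact and project into $\cB_\pm$.

\emph{Step 2 (The trap).} Let $x\in\C$ represent the point of the trap with
jump $3$, so that $\ite{F_{\sigma_-}}{2}(x)=x+k_0$ with $k_0\in\Z$. Then
$L(x)$ is an attracting fixed point of
$\cL_{\sigma_--k_0}\circ\cL_{\sigma_-}$. Choose a small closed disk $\Delta$
around it that this map sends into its interior, with jumps $3$ and $-3$.
Each $w\in K_-$ has a compact neighborhood whose image under $L$ is sent into
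the interior of $\Delta$ by a finite composition of maps $\cL_{\sigma_-+k}$,
$k\in\Z$. Finitely many of these neighborhoods cover $K_-$. Choose $N$ such
that all partial sums of jumps in these compositions are at most $N-3$ in
absolute value.

\emph{Step 3 (The conveyor).} Let $n>2N$. Under $\cL_{\sigma_+}$, all orbits
from $L(K_+)$ have only jumps $1$ after a bounded number of steps. We follow
them for $n+2$ further steps. A ladder has at most $n+1$ consecutive rungs,
so the corresponding sequence of levels contains an exit.

\emph{Step 4 (Choice of the ladder).} Steps 2 and 3 involve finitely many
compositions on compact sets. Their conclusions therefore remain true if each
phase and each image point is changed by less than $2\delta$, for some
$\delta\in(0,\frac12)$. Only levels within a bounded distance of $j_0$ occur.
Choose $n_+,n_-$ large, with $n_+/(n_++n_-)$ close to
$\frac12-\frac1\pi\im\sigma_\pm$. Then all these levels $l$ satisfy
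$|\frac\pi2-\alpha_l-\im\sigma_\pm|<\delta$, we have $q\geq R^2$, and
Lemma~\ref{lem:transit} applies with accuracy $\delta$ to every map in the
compositions. For a generic ladder of this type put
\[
I_\pm=\{t>0:\ \dist(tT_l+\re\sigma_\pm,\Z)<\delta\text{ for all rungs }l\}.
\]
These sets have positive density. By Lemma~\ref{lem:entry}, the orbit of $z$
meets $\chi_j(L(K_\pm))$ for a set of $t\in I_\pm$ of relative lower density
at least $1-\e$.

Let $t$ be large and of this kind. If $t\in I_+$, Lemma~\ref{lem:transit}
shows that the orbit follows Step~3 up to its first exit, and then tends to a
sink. If $t\in I_-$ and $Z_j$ is inner, all levels in Step~2 are rungs. So
the orbit enters $\chi_l(\Delta)$ for some level $l$, and a fixed iterate of
$g_\mu$ maps this closed topological disk into its interior. By the Schwarz
lemma, the orbit tends to an attracting cycle. This cycle contains a point of
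modulus comparable to $\mu^{-1/q}$, so it is not a zero of $X$. Hence it is
spurious.
\end{proof}

Let $Z$ be the union of all center zones and $Z'$ that of the inner ones.

\begin{cor}\label{cor:measure}
In the setting of Theorem~\ref{thm:main}, let $m$ be any probability measure
with $m(\cE)=0$. Then
\[
\limsup_{\mu\to0}\vphi(\mu)\geq1-\e\,m(Z),\qquad
\liminf_{\mu\to0}\vphi(\mu)\leq1-(1-\e)\,m(Z').
\]
If $m(Z')\geq1-\e$, then each of the sets $\{t:\vphi(1/t)>1-4\e\}$ and
$\{t:\psi(1/t)>1-4\e\}$ has positive lower density.
\end{cor}

\begin{proof}
Points outside $Z\cup\cE$ flow to a sink, so their orbits converge to it for
all small $\mu$. By Theorem~\ref{thm:main} and the theorems of Fubini and
Fatou, the averages of $\vphi(1/t)$ over $I_+\cap(0,t_1)$ have lower limit at
least $1-\e\,m(Z)$ as $t_1\to\infty$. Likewise, the averages of $\psi(1/t)$
over $I_-\cap(0,t_1)$ have lower limit at least $(1-\e)m(Z')$. This gives the
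two inequalities. The last statement follows from Markov's inequality.
\end{proof}

\section{Examples with Ergodic Measures}

We say that a triple $(f,C,m)$ \emph{alternates up to $\e$} if both sets
\[
\{t:\vphi(1/t)>1-\e\}\qquad\text{and}\qquad\{t:\psi(1/t)>1-\e\}
\]
have positive lower density. On the second set, $\vphi(1/t)<\e$. In this
section we fix $\e\in(0,1)$ and a ladder type given by Theorem~\ref{thm:main}
for $\e/4$ and $n=4N$.

\subsection{PFC on a Julia set}

\begin{thm}\label{thm:julia}
For every $\e\in(0,1)$ there are a complex polynomial $f$, conjugate on its
Julia set $J(f)$ to a full shift, and a Bernoulli measure $m$ with support
$J(f)$, such that $(f,1,m)$ alternates up to $\e$. All finite fixed points of
$f$ lie in $J(f)$. For the same $f$, with $C=1$ and the measure of maximal
entropy, $\lim_{\mu\to0}\vphi(\mu)$ does not exist.
\end{thm}

\begin{proof}
Take a generic ladder $P$ and let $f=\id+i\kappa P$ with large $\kappa>0$. On
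a fixed disk containing the zeros of $P$, the map $f$ has $d$ contracting
inverse branches. They depend holomorphically on $1/\kappa$ and tend to the
zeros as $\kappa\to\infty$. Hence $J(f)$ is coded by all sequences of zeros,
and the constant sequences give the fixed points.

Fix a nonconstant sequence with first symbol $a$. The point $z(\kappa)\neq a$
that it codes is holomorphic in $1/\kappa$ and tends to $a$. Near $a$, a
primitive of $1/(iP)$ is $\log(z-a)/(iP'(a))$ plus a holomorphic function.
Since $iP'(a)\notin\R$, its imaginary part along $z(\kappa)$ is an unbounded
real-analytic function of $\kappa$. On $\cE$, the branches of this imaginary
part take only countably many values. So $z(\kappa)\in\cE$ for at most
countably many $\kappa$. By Fubini's theorem, any given Bernoulli measure
with positive weights gives no mass to $\cE$ for almost every large $\kappa$.

Choose positive weights that give total weight at least $1-\e/4$ to the
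centers of the inner zones. Take a large $\kappa$ that is admissible both for
these weights and for equal weights. Corollary~\ref{cor:measure}, applied to
the ladder $\kappa P$, gives the first claim. Equal weights give the measure
of maximal entropy, for which $m(Z)=n/d$ and $m(Z')=n/2d$. In this case
\[
\limsup_{\mu\to0}\vphi(\mu)-\liminf_{\mu\to0}\vphi(\mu)
\geq\frac nd\Bigl(\frac{1-\e/4}2-\frac\e4\Bigr)>0.\qedhere
\]
\end{proof}

\begin{rem}
Since the sinks lie in the support of $m$, Proposition~\ref{prop:lower} gives
$\tilde\vphi>0$. So $\e$ cannot be replaced by $0$ in the statement
$\tilde\vphi\leq\e$. The example attains the bound of
Proposition~\ref{prop:lower} to within $\e$, although other arbitrarily small
gains succeed with probability above $1-\e$.
\end{rem}

\subsection{Close to the logistic map}

\begin{thm}\label{thm:logistic}
For every $\e\in(0,1)$ there is a degree $d$ such that, arbitrarily close to
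$\ell_4(z)=4z(1-z)$ in the space of real polynomials of degree at most $d$,
there is a polynomial $f$ with the following properties. It maps $[0,1]$
unimodally onto itself and has an ergodic, absolutely continuous invariant
probability measure $m$ on this interval, and $(f,i,m)$ alternates up
to~$\e$.
\end{thm}

\begin{proof}
In Lemma~\ref{lem:ladder}, place the two middle simple zeros at $0$ and
$\frac34$ and all other zeros far away. After an affine change of variable
and a rescaling, we obtain generic ladders
\[
P(z)=z\bigl(1-\tfrac43z\bigr)Q(z)
\]
with $Q$ arbitrarily close to $1$. Let $f_\kappa=\id+\kappa P$. For $\kappa$
near $3$, this map has a maximum near $\frac12$ and a zero $b$ near $1$. If
$Q=1$, it is linearly conjugate to the logistic map with parameter
$1+\kappa$, so the maximal value minus $b$ changes sign at $\kappa=3$. Hence,
for $Q$ close to $1$, the maximal value equals $b$ for some $\kappa$ close to
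$3$. Put $f(z)=f_\kappa(bz)/b$.

Then $f$ is close to $\ell_4$, and it sends its turning point to $1$ and then
to the repelling fixed point $0$. On $[0,1]$ it has negative Schwarzian
derivative, because $2f'f'''-3f''^2<0$ is an open condition. For such a map,
Misiurewicz's theorem \cite{Misiurewicz} provides the measure $m$.

The polynomial $f-\id$ is a generic ladder. The interval $[0,1]$ lies between
the two zeros adjacent to the middle pair, and these are centers of inner
zones. So all but finitely many points of $[0,1]$ lie in $Z'$. By symmetry,
each trajectory meets $\R$ at most twice, and therefore $m(\cE)=0$. The claim
follows from Corollary~\ref{cor:measure}.
\end{proof}

\begin{rem}
In Theorem~\ref{thm:logistic} the real fixed points are centers. The points
that are stabilized are not real, and so they lie outside the invariant
interval.
\end{rem}

\section{Discussion}

We have shown that the lower limit in the global analysis of \cite{BTK}
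cannot be replaced by a limit, even for polynomials in one complex variable.
Success of PFC at a small gain, however small, need not say anything about
smaller gains. Local adaptation does not remove the difficulty: an orbit in a
trap never reaches the neighborhoods in which the adaptation of \cite{BTK} is
guaranteed to work. The spurious cycles pass at a distance of order
$\mu^{-1/q}$ from the origin, so they are not contained in any fixed bounded
region. Nevertheless they attract most of a fixed bounded set of initial
conditions.

How typical this is depends on the class of maps. For $C=1$, a center
requires a multiplier with real part $1$, which is an exceptional condition.
For real polynomials and the quarter turn, on the other hand,
Lemma~\ref{lem:ladder} shows that Theorem~\ref{thm:main} applies to almost
every member of an open set. That theorem can also be read as a statement
about Euler's method: for these equations, the long-time outcome for a fixed
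initial value keeps changing as the step size tends to zero.

Our construction has limitations. It gives no explicit bound on the degree or
on the densities, and the smallest degree for which $\vphi$ has no limit
remains to be found. For the measure of maximal entropy, the oscillation that
we obtain is only of order $n/d$, and we do not know whether it can be close
to one. Finally, the gain is constant along each orbit. A gain that decreases
during the run, as in the modified method of \cite{BTK}, sweeps through the
phases of both the trap and the conveyor. Its reliability on center zones is
an open question.

\end{document}
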